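\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,cite}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\diverg}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\MFG}{MFG}
\DeclareMathOperator{\OCP}{OCP}
\DeclareMathOperator{\Opt}{Opt}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\newcommand{\R}{\mathbb R}
\newcommand{\Kmin}{K_{\min}}
\newcommand{\Kmax}{K_{\max}}
\newcommand{\ngrad}{\widehat{\nabla\varphi}}

\newlist{hypotheses}{enumerate}{1}
\setlist[enumerate,1]{label={\textup{(\alph*)}},leftmargin=*}
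\setlist[hypotheses]{label={\textup{(H\arabic*)}},leftmargin=*}

\title{\bf On the characterization of equilibria of minimal-time mean field games with arbitrary compact state constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a first-order mean field game in which agents confined to a compact set $X \subset \R^d$ try to reach a closed target as early as possible, under a speed limit that depends on their position and on the distribution of the crowd. Equilibria of this game are known to satisfy a system of partial differential equations when $X$ is the closure of a $C^{1,1}$ domain. Here nothing is required of $X$ besides compactness. Assuming that the speed limit is upper semicontinuous and lies between two positive constants, and that almost every agent can reach the target, we prove that a flow of measures comes from a Lagrangian equilibrium if and only if it solves a weak form of the mean field game system, formulated through smooth subsolutions. If the speed limit is moreover continuous, and uniformly Lipschitz in the position, then equilibria exist and the crowd is driven by a normalized gradient of the value function, defined almost everywhere with respect to the crowd. A planar example shows that the pointwise normalized gradient used for smooth domains cannot play this role.
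\end{abstract}

\section{Introduction}

Mean field games (MFGs) describe the strategic behavior of a continuum of identical agents, each of whom reacts only to the distribution of the others. The theory originates in the works of Lasry and Lions \cite{LL} and of Huang, Malham\'e, and Caines \cite{HMC}. One of its basic questions is whether equilibria can be identified with solutions of the MFG system, which couples a Hamilton--Jacobi equation with a continuity equation.

We address this question for the crowd motion model of Mazanti and Santambrogio \cite{MS}. Agents move in a compact set $X \subset \R^d$ and minimize their arrival time at a target $\Gamma$. Their speed at time $t$ and position $x$ cannot exceed $K(m_t,x)$, where $m_t$ is the current distribution of the crowd. Variants of the model are studied in \cite{DM,SMmulti,DMS,Maz}.

For continuous speed limits that are Lipschitz in $x$, equilibria exist as soon as $X$ is quasiconvex, that is, its geodesic and Euclidean distances are equivalent \cite{MS,Maz}. The MFG system has required much more. It was derived without state constraints in \cite{MS,DM,SMmulti}. Sadeghi Arjmand and Mazanti \cite{SM21} obtained it for Lipschitz $K$ when $X$ is the closure of a domain with $C^{1,1}$ boundary. In \cite{SM22} they allowed $K$ to be only continuous in the measure, for the same domains. Converse statements also appear in this line of work under additional assumptions; see \cite[Section~3.3]{Maz}. For other first-order games, the system is derived on smooth domains in \cite{CCC} and on networks in \cite{AMMT}, while the recent paper \cite{GMS} treats quasiconvex domains in the Lagrangian formulation. The purpose of this paper is to remove all assumptions on the geometry of $X$.

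In \cite{SM21,SM22}, the smoothness of the boundary makes a penalization of the constraint exact. The maximum principle then shows that optimal controls are Lipschitz, and the optimal control is identified with the unique direction of maximal descent of the value function $\varphi$. For a general compact set, optimal trajectories have corners and $\varphi$ can be discontinuous. The identification itself also breaks down: in Section~\ref{SecExample} we construct a planar domain with quasiconvex closure in which the direction of maximal descent is nonunique at every point of an optimal trajectory before its arrival.

We work instead with smooth subsolutions $\psi_n$ converging to $\varphi$. Their use as optimality certificates goes back to Vinter and Lewis \cite{VL,Vinter}, and we build them by perturbing the problem before mollifying, in the manner of Krylov \cite{Krylov}. The new point is that, when the speed limit is Lipschitz in $x$, one can keep $1+\partial_t\psi_n$ between two positive constants however irregular $X$ is. This forces the directions of $\nabla\psi_n$ to converge along every optimal trajectory. The limit is a normalized gradient relative to a measure, in the spirit of the tangential calculus of \cite{BBS} and its use in optimal transport \cite{BB,Jimenez}.

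The main result is Theorem~\ref{ThmMain}. It applies to every compact $X$, provided that $K$ lies between two positive constants and almost every agent can reach $\Gamma$. For upper semicontinuous $K$, it shows that equilibria correspond exactly to solutions of a weak MFG system. Under the assumptions on $K$ made in \cite{SM22}, it shows that this system takes the normalized gradient form of \cite{SM21,SM22}, and Proposition~\ref{PropExistence} shows that it has a solution. Domains with corners or cusps, embedded networks, and fractal sets are all covered. If in addition the geodesic distance is finite and continuous, Theorem~\ref{ThmControls} gives a single Borel vector field whose integral curves in $X$ are exactly the optimal trajectories.

Section~\ref{SecModel} describes the game. Section~\ref{SecOCP} constructs the smooth subsolutions and uses them to characterize the value function and the optimal controls. Section~\ref{SecSystem} is devoted to the MFG system.

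\smallskip
\noindent\emph{Notation.} We write $\R_+=[0,+\infty)$. The closed Euclidean unit ball of $\R^d$ is $B_1$ and the unit sphere is $\mathbb S^{d-1}$. The symbol $\nabla$ stands for the gradient in the space variable. For a Polish space $Y$, the set $\mathcal P(Y)$ of Borel probability measures carries the weak topology. The space $C(X)$ of continuous curves $\R_+\to X$ carries the topology of locally uniform convergence, $e_t(\gamma)=\gamma(t)$, and $\#$ denotes the pushforward of measures.

\section{The MFG model and preliminary results}
\label{SecModel}

Fix a compact set $X\subset\R^d$, a nonempty closed set $\Gamma\subset X$, and constants $0<\Kmin\le\Kmax$. Let $d_X(x,y)\in[0,+\infty]$ be the infimum of the lengths of curves joining $x$ to $y$ in $X$, and set
\[
\rho(x)=\inf_{y\in\Gamma}d_X(x,y),\qquad X_0=\{x\in X\mid\rho(x)<+\infty\}.
\]
The function $\rho$ vanishes exactly on $\Gamma$. It may be discontinuous even when it is finite, as for the comb $X=([0,1]\times\{0\})\cup(\{0,1,\frac12,\frac13,\dots\}\times[0,1])$ with $\Gamma=\{(0,1)\}$.

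\subsection{The optimal control problem of an agent}

Consider a speed limit $k$ satisfying the first, and sometimes also the second, of the following hypotheses.
\begin{hypotheses}[series=hyp]
\item\label{Hk} The function $k:\R_+\times X\to[\Kmin,\Kmax]$ is upper semicontinuous.
\item\label{HkLip} The function $k$ is continuous, and there is $L$ such that $k(t,\cdot)$ is $L$-Lipschitz for every $t$.
\end{hypotheses}
A Lipschitz curve $\gamma$ with values in $X$ is \emph{admissible} if $\dot\gamma(t)=k(t,\gamma(t))u(t)$ a.e.\ for a measurable \emph{control} $u$ with values in $B_1$. Its exit time after $t_0$ is $\tau(t_0,\gamma)=\inf\{s\ge0\mid\gamma(t_0+s)\in\Gamma\}$. The problem $\OCP(k)$ is to minimize $\tau(t_0,\gamma)$ among admissible curves on $[t_0,+\infty)$ with $\gamma(t_0)=x_0$. The infimum is the value function $\varphi(t_0,x_0)$, and
\[
T(t,x)=t+\varphi(t,x)
\]
is the earliest arrival time. We have $\rho/\Kmax\le\varphi\le\rho/\Kmin$. For $x_0\in X_0$, we denote by $\Opt(k,t_0,x_0)$ the set of minimizers that stay constant after reaching $\Gamma$. Since $\rho(\gamma(t))\le\rho(\gamma(t_0))+\Kmax(t-t_0)$, an admissible curve starting in $X_0$ remains in $X_0$.

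The associated Hamilton--Jacobi equation is
\begin{equation}\label{eqHJ}
-\partial_t\varphi+k\abs{\nabla\varphi}=1.
\end{equation}
As is usual for state constraints \cite{Soner}, supersolutions are tested up to the boundary. A \emph{supersolution} is a lower semicontinuous function $\phi:\R_+\times X\to[0,+\infty]$ with the following property: if $\xi\in C^1(\R\times\R^d)$ and $\phi-\xi$ has a finite local minimum relative to $\R_+\times X$ at a point $(t_0,x_0)$ with $x_0\notin\Gamma$, then $-\partial_t\xi+k\abs{\nabla\xi}\ge1$ at that point.

The next facts are standard, and we check that they hold in the present generality.

\begin{proposition}\label{PropBasic}
Assume \ref{Hk}.
\begin{enumerate}
\item\label{BasicExist} The function $\varphi$ is lower semicontinuous, and $\Opt(k,t_0,x_0)\ne\varnothing$ for $x_0\in X_0$.
\item\label{BasicDPP} The map $t\mapsto T(t,\gamma(t))$ is nondecreasing if $\gamma$ is admissible. It is constant until arrival if $\gamma$ is optimal.
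\item\label{BasicSuper} The function $\varphi$ is a supersolution.
\end{enumerate}
\end{proposition}

\begin{proof}
A curve in $X$ is admissible if and only if
\begin{equation}\label{eqAdm}
\abs{\gamma(b)-\gamma(a)}\le\int_a^bk(t,\gamma(t))\,dt\qquad\text{for all }a<b.
\end{equation}
By \ref{Hk} and Fatou's lemma, this passes to locally uniform limits. Hence \ref{BasicExist} follows from the Arzel\`a--Ascoli theorem and the closedness of $X$ and $\Gamma$. Assertion \ref{BasicDPP} follows by concatenating and restricting trajectories.

For \ref{BasicSuper}, take a test function $\xi$ at $(t_0,x_0)$ and $\gamma\in\Opt(k,t_0,x_0)$. For small $h>0$, \ref{BasicDPP} gives $\xi(t_0+h,\gamma(t_0+h))-\xi(t_0,x_0)\le-h$, while $\abs{\gamma(t_0+h)-x_0}\le hk(t_0,x_0)+o(h)$ by \ref{Hk}. Divide by $h$ and let $h\to0$.
\end{proof}

Taking $k$ constant shows that $\rho$ is lower semicontinuous, so $X_0$ is a Borel set.

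\subsection{Lagrangian equilibria}

The game $\MFG(K,m_0)$ is given by a speed limit $K$ and an initial distribution $m_0\in\mathcal P(X)$. The hypotheses corresponding to \ref{Hk} and \ref{HkLip} are the following.
\begin{hypotheses}[resume=hyp]
\item\label{HK} The function $K:\mathcal P(X)\times X\to[\Kmin,\Kmax]$ is upper semicontinuous, and $m_0(X_0)=1$.
\item\label{HKLip} The function $K$ is continuous, and there is $L$ such that $K(\mu,\cdot)$ is $L$-Lipschitz for every $\mu$.
\end{hypotheses}
Both hold in the settings of \cite{SM21,SM22}, where $X_0=X$. Hypothesis \ref{HK} alone also allows the discontinuous law $K(\mu,x)=g(\mu(\{y\mid\abs{y-x}<r\}))$, with $g$ positive, continuous, and nonincreasing, in which agents count their neighbors within a fixed radius.

\begin{definition}[\cite{MS}]
For $Q\in\mathcal P(C(X))$, let $k_Q(t,x)=K({e_t}_\#Q,x)$. The measure $Q$ is an \emph{equilibrium} of $\MFG(K,m_0)$ if ${e_0}_\#Q=m_0$ and $\gamma\in\Opt(k_Q,0,\gamma(0))$ for $Q$-a.e.\ $\gamma$.
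\end{definition}

\section{Analysis of the optimal control problem}
\label{SecOCP}

\subsection{Approximation by smooth subsolutions}

We first show that a delay at departure causes a comparable delay at arrival. Estimates of this kind, proved by traveling along a fixed path at different times, are found in \cite[Section~4]{MS} and \cite[Section~3]{SM22}. What matters here is that the constant depends on $X$ only through $\rho(x)$.

\begin{lemma}\label{LemDelay}
Assume \ref{Hk} and \ref{HkLip}. For $x\in X_0$ and $t<t'$,
\[
\frac1C\le\frac{T(t',x)-T(t,x)}{t'-t}\le C,\qquad\text{where }C=\frac{\Kmax}{\Kmin}\exp\Bigl(\frac{L\Kmax\rho(x)}{\Kmin^2}\Bigr).
\]
\end{lemma}

\begin{proof}
Let $\Sigma$ be the set of $1$-Lipschitz paths $\sigma:[0,\ell]\to X$ from $x$ to $\Gamma$ with $\ell\le\Kmax\rho(x)/\Kmin$, extended to $\R$ by constants. For $\sigma\in\Sigma$, let $s_t$ solve
\begin{equation}\label{eqScalar}
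\dot s(r)=k(r,\sigma(s(r))),\qquad s(t)=0.
\end{equation}
The right-hand side is $L$-Lipschitz in $s$. Let $A_\sigma(t)$ be the time at which $s_t$ equals $\ell$. We claim that
\begin{equation}\label{eqPaths}
T(t,x)=\min_{\sigma\in\Sigma}A_\sigma(t).
\end{equation}
Indeed, $\sigma\circ s_t$ is admissible, so $T(t,x)\le A_\sigma(t)$. Conversely, an optimal trajectory can be written as $\sigma\circ\lambda$, where $\sigma\in\Sigma$ and $\lambda(r)$ is the length traveled up to time $r$. Then $\dot\lambda\le k(r,\sigma(\lambda))$, so $\lambda\le s_t$ by comparison, and $A_\sigma(t)\le T(t,x)$.

Now fix $\sigma\in\Sigma$ and put $A=A_\sigma(t)$, $A'=A_\sigma(t')$, and $\delta=s_t-s_{t'}$. We have $\delta(t')>0$, $\abs{\dot\delta}\le L\abs\delta$, and $A'-t'\le\ell/\Kmin$. Hence
\[
e^{-L\ell/\Kmin}\le\frac{\delta(A')}{\delta(t')}\le e^{L\ell/\Kmin}.
\]
Moreover $\delta(t')=s_t(t')-s_t(t)$ and $\delta(A')=s_t(A')-s_t(A)$, and the slope of $s_t$ lies in $[\Kmin,\Kmax]$. Therefore $C^{-1}\le(A'-A)/(t'-t)\le C$. These bounds pass to the minimum in \eqref{eqPaths}, because $\Sigma$ does not depend on $t$.
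\end{proof}

By Proposition~\ref{PropBasic}\ref{BasicDPP}, $T(t,x)\le T(t+h,y)$ whenever $\Kmin h>d_X(x,y)$. Under \ref{Hk} and \ref{HkLip}, the lemma thus gives constants $M_R$ such that
\begin{equation}\label{eqLip}
\abs{\varphi(t,x)-\varphi(t',y)}\le M_R\bigl(\abs{t-t'}+d_X(x,y)\bigr)\qquad\text{if }\rho(x),\rho(y)\le R.
\end{equation}
In particular, $\varphi$ is finite and continuous if $d_X$ is finite and continuous on $X\times X$, for instance if $X$ is quasiconvex.

\begin{definition}\label{DefApprox}
A \emph{smooth subsolution} is a bounded function $\psi\in C^1(\R\times\R^d)$ such that
\[
-\partial_t\psi+k\abs{\nabla\psi}\le1\ \text{ on }\R_+\times X,\qquad\psi\le0\ \text{ on }\R_+\times\Gamma.
\]
An \emph{approximating sequence} for $\phi:\R_+\times X\to[0,+\infty]$ is a sequence $(\psi_n)$ of smooth subsolutions that is uniformly bounded from below and converges to $\phi$ pointwise on $\R_+\times X$. It is \emph{nondegenerate} if, for every $R\ge0$, there is $C_R\ge1$ such that
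\begin{equation}\label{eqNondeg}
C_R^{-1}\le1+\partial_t\psi_n(t,x)\le C_R\qquad\text{for all }n,\ t\ge0,\text{ and }x\text{ with }\rho(x)\le R.
\end{equation}
\end{definition}

\begin{proposition}\label{PropApprox}
Under \ref{Hk}, the value function $\varphi$ has an approximating sequence, which can be taken nondegenerate if \ref{HkLip} holds. If $\varphi$ is finite and continuous, the same sequence converges locally uniformly on $\R_+\times X$.
\end{proposition}

\begin{proof}
We write $z=(t,x)$.

\emph{Step 1: construction.} Extend $k$ to $\R\times\R^d$. If \ref{HkLip} holds, use the formula
\[
k(t,x)=\max\Bigl\{\Kmin,\ \max_{y\in X}\bigl[k(\max\{t,0\},y)-L\abs{x-y}\bigr]\Bigr\}.
\]
Otherwise, use the value $\Kmin$ outside $\R_+\times X$. In both cases the extension is upper semicontinuous with values in $[\Kmin,\Kmax]$. Set
\[
k_n(z)=\frac1n+\sup_{\zeta\in\R^{1+d}}\bigl[k(z-\zeta)-n\abs\zeta\bigr],\qquad Y_n=\{x\in\R^d\mid\dist(x,X)\le n^{-2}\}.
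\]
The functions $k_n$ are continuous, take values in $[\Kmin,\Kmax+1]$, and decrease pointwise to $k$. Under \ref{HkLip} they are $L$-Lipschitz in $x$. Moreover,
\begin{equation}\label{eqRoom}
z\in\R_+\times X,\ \abs{z'-z}\le n^{-2}\quad\Longrightarrow\quad z'\in\R\times Y_n\ \text{ and }\ k_n(z')\ge k(z).
\end{equation}

Let $T_n$ be the earliest arrival time at $\Gamma$ for the problem with constraint $Y_n$ and speed limit $k_n$, with initial times in $\R$. Proposition~\ref{PropBasic} and, under \ref{HkLip}, Lemma~\ref{LemDelay} apply to this problem. Also $T_n\le T$ on $\R_+\times X$. Define the Borel function $\Theta_n=\min\{T_n,t+n\}$ on $\R\times Y_n$, extended by $t+n$ elsewhere. It is nondecreasing along admissible curves of the perturbed problem.

Choose a smooth probability density $\eta_n$ supported in the truncated cone
\[
Z_n=\bigl\{(s,y)\in\R\times\R^d\bigm|\abs y\le\Kmin s,\ \abs{(s,y)}\le\tfrac12n^{-2}\bigr\},
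\]
and let
\[
\theta_n(z)=\int\Theta_n(z-\zeta)\eta_n(\zeta)\,d\zeta,\qquad\psi_n=\theta_n-t.
\]
Then $\psi_n$ is smooth and $-1\le\psi_n\le n$.

\emph{Step 2: $\psi_n$ is a smooth subsolution.} Fix $z\in\R_+\times X$ and $u\in B_1$. By \eqref{eqRoom}, there is $h_0>0$ such that, for every $\zeta\in Z_n$, the segment $h\mapsto z-\zeta+h(1,k(z)u)$, $0\le h\le h_0$, is the graph of an admissible curve of the perturbed problem. So $\Theta_n$ is nondecreasing along it. Averaging in $\zeta$ and differentiating at $h=0$ gives $\partial_t\theta_n(z)+k(z)u\cdot\nabla\theta_n(z)\ge0$. Since $u$ is arbitrary, this is the required differential inequality.

The segment from $z-\zeta$ to $z$ is also admissible, since its speed is at most $\Kmin$. Thus $\Theta_n(z-\zeta)\le\Theta_n(z)\le T(z)$. It follows that $\psi_n\le\varphi$ on $\R_+\times X$, and in particular $\psi_n\le0$ on $\R_+\times\Gamma$.

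\emph{Step 3: convergence.} We claim that
\begin{equation}\label{eqLiminf}
\liminf_{j\to\infty}\theta_{n_j}(z_j)\ge T(z)\qquad\text{if }n_j\to\infty\text{ and }z_j\to z\text{ in }\R_+\times X.
\end{equation}
We may assume that $\theta_{n_j}(z_j)\to c<+\infty$; note that $c\ge t$. Choose $\zeta_j\in Z_{n_j}$ with $\Theta_{n_j}(z_j-\zeta_j)\le\theta_{n_j}(z_j)$. For large $j$ the truncation is inactive, so $T_{n_j}(z_j-\zeta_j)\le c+o(1)$.

Take optimal trajectories of the perturbed problems from $z_j-\zeta_j$, extended to earlier times by constants. A subsequence converges locally uniformly to a curve $\gamma$ in $\bigcap_nY_n=X$, with $\gamma(t)=x$ and $\gamma(c)\in\Gamma$. For each fixed $n$, these trajectories satisfy \eqref{eqAdm} with $k_n$ in place of $k$ as soon as $n_j\ge n$, and hence so does $\gamma$. Therefore $\abs{\dot\gamma}\le\inf_nk_n=k$ a.e.\ along $\gamma$, and $T(z)\le c$. This proves \eqref{eqLiminf}.

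Together with $\theta_n\le T$, \eqref{eqLiminf} gives pointwise convergence. By compactness it gives locally uniform convergence when $T$ is finite and continuous.

\emph{Step 4: nondegeneracy.} Assume \ref{HkLip} and let $\rho(x)\le R$. For $(s,y)\in Z_n$, the geodesic distance in $Y_n$ from $x-y$ to $\Gamma$ is at most $R+1$. By Lemma~\ref{LemDelay}, the difference quotients of $T_n(\cdot,x-y)$ lie in $[C_R^{-1},C_R]$, for some $C_R\ge1$ depending only on $R$, $L$, $\Kmin$, and $\Kmax$. This property is preserved by taking the minimum with $t+n$ and by averaging, which yields \eqref{eqNondeg}.
\end{proof}

\subsection{The Hamilton--Jacobi equation and its boundary condition}

In \cite{SM21}, the subsolution inequality is imposed in the interior of the domain. For a general $X$ the interior may be empty, so we use approximating sequences to express this inequality on all of $X$.

\begin{definition}
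A \emph{constrained solution} of \eqref{eqHJ} is a supersolution that has an approximating sequence.
\end{definition}

A constrained solution necessarily vanishes on $\R_+\times\Gamma$.

\begin{proposition}\label{PropUnique}
Under \ref{Hk}, the value function is the only constrained solution of \eqref{eqHJ}.
\end{proposition}

\begin{proof}
It is a constrained solution by Propositions~\ref{PropBasic} and \ref{PropApprox}. For uniqueness, it suffices to show that $\psi\le\phi$ for every smooth subsolution $\psi$ and every supersolution $\phi$.

If this fails, there are $\lambda\in(0,1)$ and $\epsilon\in(0,1-\lambda)$ such that $\phi-\xi$ takes a negative value, where $\xi=\lambda\psi-\epsilon t$. The function $\phi-\xi$ is lower semicontinuous, tends to $+\infty$ with $t$ uniformly in $x$, and is nonnegative on $\R_+\times\Gamma$. It therefore attains a finite minimum outside $\R_+\times\Gamma$. At that point $1\le-\partial_t\xi+k\abs{\nabla\xi}\le\lambda+\epsilon$, a contradiction.
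\end{proof}

The interior subsolution property and the boundary condition of \cite{SM21} follow wherever $X$ is regular enough to state them.

\begin{proposition}\label{PropBoundary}
Assume \ref{Hk} and \ref{HkLip}. Let $t_0\ge0$, $x_0\in X_0\setminus\Gamma$, and $\xi\in C^1(\R\times\R^d)$. Extrema below are relative to $\R_+\times X$.
\begin{enumerate}
\item\label{BdInterior} If $x_0$ is interior to $X$ and $\varphi-\xi$ has a local maximum at $(t_0,x_0)$, then $-\partial_t\xi+k\abs{\nabla\xi}\le1$ at that point.
\item\label{BdNormal} Suppose that, near $x_0$, the set $X$ is the closure of a $C^1$ domain with exterior normal $\mathbf n$ at $x_0\in\partial X$. If $\varphi-\xi$ has a local minimum at $(t_0,x_0)$, then $\nabla\xi(t_0,x_0)\cdot\mathbf n\ge0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\kappa=k(t_0,x_0)$ and $p=\nabla\xi(t_0,x_0)$. In case \ref{BdInterior}, motion from $(t_0,x_0)$ with any constant velocity $v$ with $\abs v<\kappa$ is admissible for a short time. Proposition~\ref{PropBasic}\ref{BasicDPP} gives $1+\partial_t\xi(t_0,x_0)+v\cdot p\ge0$, and the claim follows.

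For \ref{BdNormal}, suppose that $p\cdot\mathbf n<0$ and let $\gamma\in\Opt(k,t_0,x_0)$. Along some sequence $h\to0^+$ we have $\gamma(t_0+h)=x_0+h\kappa u_0+o(h)$, with $u_0\in B_1$ and $u_0\cdot\mathbf n\le0$. Let $\omega=-\mathbf n+\epsilon u_0$, with $\epsilon>0$ so small that $p\cdot\omega>0$. Since $\omega\cdot u_0\ge\epsilon\abs{u_0}^2$, we can fix $\delta>0$ with $\abs{u_0-\delta\omega}<1$. Since $\omega\cdot\mathbf n<0$, the point $y_h=x_0+h\kappa\delta\omega$ lies in $X$ for small $h$.

Flattening the boundary shows that $d_X(y,y')\le(1+o(1))\abs{y-y'}$ as $y,y'\to x_0$ in $X$. Hence $d_X(y_h,\gamma(t_0+h))\le h\kappa\abs{u_0-\delta\omega}+o(h)$. By continuity of $k$, an agent leaving $y_h$ at time $t_0$ can thus be at $\gamma(t_0+h)$ at time $t_0+h$. So $\varphi(t_0,y_h)\le\varphi(t_0,x_0)$. This contradicts $\varphi(t_0,y_h)\ge\varphi(t_0,x_0)+h\kappa\delta\,p\cdot\omega+o(h)$.
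\end{proof}

\subsection{Characterization of optimal controls}

Let $(\psi_n)$ be any approximating sequence for $\varphi$. For $\abs v\le k(t,x)$, define
\begin{equation}\label{eqE}
E_n(t,x,v)=1+\partial_t\psi_n+v\cdot\nabla\psi_n
=\bigl(1+\partial_t\psi_n-k\abs{\nabla\psi_n}\bigr)+\bigl(k\abs{\nabla\psi_n}+v\cdot\nabla\psi_n\bigr).
\end{equation}
Both brackets are nonnegative. For an admissible curve $\gamma$ in $X_0$, the chain rule gives
\begin{equation}\label{eqChain}
\int_a^bE_n(t,\gamma,\dot\gamma)\,dt=\Bigl[t+\psi_n(t,\gamma(t))\Bigr]_a^b\xrightarrow[n\to\infty]{}T(b,\gamma(b))-T(a,\gamma(a)).
\end{equation}
If $\tau=\tau(t_0,\gamma)$ is finite, then, since $\psi_n\le0$ on $\R_+\times\Gamma$,
\begin{equation}\label{eqTotal}
\int_{t_0}^{t_0+\tau}E_n(t,\gamma,\dot\gamma)\,dt\le\tau-\psi_n(t_0,\gamma(t_0)).
\end{equation}

When the sequence is nondegenerate, we set
\begin{equation}\label{eqwn}
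w_n=\frac{k\nabla\psi_n}{1+\partial_t\psi_n}\qquad\text{on }\R_+\times X_0.
\end{equation}
Then $\abs{w_n}\le1$, with equality exactly where $\psi_n$ solves \eqref{eqHJ}. For $u\in B_1$ we have $E_n(t,x,ku)=(1+\partial_t\psi_n)(1+u\cdot w_n)$ and
\[
2(1+u\cdot w_n)=\abs{u+w_n}^2+(1-\abs u^2)+(1-\abs{w_n}^2).
\]
Consequently, if $\rho(x)\le R$,
\begin{equation}\label{eqCoercive}
\frac{\abs{u+w_n}^2+1-\abs u^2}{2C_R}\le E_n(t,x,ku)\le C_R(1+u\cdot w_n).
\end{equation}

\begin{theorem}\label{ThmControls}
Assume \ref{Hk} and \ref{HkLip}, and let $(\psi_n)$ be a nondegenerate approximating sequence for $\varphi$. Let $\gamma$ be an admissible curve starting from $(t_0,x_0)\in\R_+\times X_0$, with control $u$. Put $\tau=\tau(t_0,\gamma)$ and $I=[t_0,t_0+\tau)$.
\begin{enumerate}
\item\label{CtlQuant} If $\tau<+\infty$ and $R=\Kmax\tau$, then
\[
\limsup_{n\to\infty}\int_I\bigl(\abs{u(t)+w_n(t,\gamma(t))}^2+1-\abs{u(t)}^2\bigr)\,dt\le2C_R\bigl(\tau-\varphi(t_0,x_0)\bigr).
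\]
\item\label{CtlIff} We have $\tau=\varphi(t_0,x_0)$ if and only if $\abs u=1$ a.e.\ on $I$ and $w_n(\cdot,\gamma(\cdot))\to-u$ in $L^2_{\mathrm{loc}}(I)$.
\item\label{CtlBorel} Suppose that $\varphi$ is finite and continuous. Then there are a Borel set $D\subset\R_+\times(X\setminus\Gamma)$ and a Borel map $W:D\to\mathbb S^{d-1}$, both independent of $\gamma$ and $(t_0,x_0)$, such that $\tau=\varphi(t_0,x_0)$ if and only if
\[
(t,\gamma(t))\in D\quad\text{and}\quad\dot\gamma(t)=-k(t,\gamma(t))W(t,\gamma(t))\qquad\text{for a.e.\ }t\in I.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In \ref{CtlQuant} we have $\rho(\gamma(t))\le R$ on $I$, so the estimate follows from \eqref{eqTotal} and \eqref{eqCoercive}. It implies the ``only if'' part of \ref{CtlIff}.

Conversely, the conditions in \ref{CtlIff} give $1+u\cdot w_n\to0$ in $L^1_{\mathrm{loc}}(I)$. Since $\rho\circ\gamma$ is locally bounded, \eqref{eqCoercive} and \eqref{eqChain} show that $T(t,\gamma(t))$ is constant on $I$. Thus $t\le T(t,\gamma(t))=t_0+\varphi(t_0,x_0)$ for all $t\in I$, and $\tau=\varphi(t_0,x_0)$.

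In \ref{CtlBorel}, $\rho$ is bounded on $X$. Take the sequence of Proposition~\ref{PropApprox} and pass to a subsequence such that $\varphi-\psi_n\le2^{-n}$ on $[0,n]\times X$. Let $D$ be the set of points of $\R_+\times(X\setminus\Gamma)$ at which the corresponding $w_n$ converge to a unit vector, and let $W$ be the limit. If $\tau=\varphi(t_0,x_0)$, then \eqref{eqTotal} gives $\sum_n\int_IE_n(t,\gamma,\dot\gamma)\,dt<+\infty$. Hence $E_n(t,\gamma,\dot\gamma)\to0$ for a.e.\ $t\in I$. At such times \eqref{eqCoercive} yields $\abs{u(t)}=1$ and $w_n(t,\gamma(t))\to-u(t)$, as required. The converse follows from \ref{CtlIff} by dominated convergence.
\end{proof}

\subsection{Failure of the pointwise normalized gradient}
\label{SecExample}

In \cite[Section~III-C]{SM21}, a unit vector $u$ is called a direction of maximal descent at $(t,x)$ if
\begin{equation}\label{eqDescent}
\lim_{h\to0^+}\frac{\varphi(t+h,x+hk(t,x)u)-\varphi(t,x)}h=-1.
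\end{equation}
The normalized gradient is defined there as $-u$ when this direction is unique. The next example shows that this definition does not survive the removal of the $C^{1,1}$ hypothesis, even if all other assumptions of \cite{SM21} are kept.

\begin{proposition}\label{PropExample}
There are an open set $\Omega\subset(0,1)^2$ with quasiconvex closure $X$ and a closed set $\Gamma\subset X$ such that, for $k\equiv1$, the following hold.
\begin{enumerate}
\item The only optimal trajectory from the origin at time $0$ is $\gamma(t)=(\min\{t,1\},0)$.
\item For every $a\in[0,1)$, we have $\varphi(t,x)=1-x_1-x_2+O(x_2^2)$ for $x\in X$ near $(a,0)$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $j\ge1$, cut the strip $[0,1]\times[\frac1{j+1},\frac1j]$ into squares of side $\ell_j=\frac1{j(j+1)}$. In each of them, place a concentric closed square obstacle with parallel sides of length $(1-8^{-j-1})\ell_j$. Let $\Omega$ be $(0,1)^2$ minus the obstacles. Then $X=\bar\Omega$ is $[0,1]^2$ minus their interiors. A chord of a square can be replaced by a boundary arc at most twice as long, so $d_X(x,y)\le2\abs{x-y}$. Put $f(y)=y-y^2/2$, which is increasing on $[0,1]$, and let
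\[
\Gamma=\{x\in X\mid x_1+f(x_2)\ge1\}.
\]

Let $V_j\subset[0,1]$ be the set of abscissas that, for some $i\ge j$, miss the interiors of all obstacles of the $i$th strip. Let $H_j\subset[0,1/j]$ be the set of ordinates that miss the interiors of all obstacles. Each set has measure at most $\sum_{i\ge j}8^{-i-1}=8^{-j}/7$. Every $x\in X$ with $x_2\le1/j$ satisfies $x_1\in V_j$ or $x_2\in H_j$. So a Lipschitz curve in $X\cap\{x_2\le1/j\}$ satisfies
\[
\abs{\dot\gamma}\ge\abs{\dot\gamma_1}\mathbf 1_{\{\gamma_1\notin V_j\}}+\abs{\dot\gamma_2}\mathbf 1_{\{\gamma_2\notin H_j\}}\qquad\text{a.e.}
\]
Consider a curve from $x$ to $x'\in\Gamma$ with maximal height $y\in(\frac1{j+1},\frac1j]$. Since $\frac27\,8^{-j}<\frac1{2(j+1)^2}<\frac{y^2}2$, its length is at least
\[
(x_1'-x_1)+(y-x_2)-\tfrac27\,8^{-j}>x_1'+f(y)-x_1-x_2\ge1-x_1-x_2.
\]
A curve from $x$ to $\Gamma$ with maximal height $0$ ends at $(1,0)$ and has length at least $1-x_1$. This proves (a) and the bound $\varphi\ge1-x_1-x_2$, with equality when $x_2=0$.

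Finally, let $x\in X$ be close to $(a,0)$ and lie in the $j$th strip. Go from $x$ to $(x_1,1/j)$ along a path of length at most $2\ell_j\le4x_2^2$, and then horizontally to $\Gamma$. This gives $\varphi(t,x)\le4x_2^2+1-x_1-f(x_2)$, which proves (b).
\end{proof}

The obstacles at height $x_2$ have size $O(x_2^2)$, so the expansion in (b) also holds for every Lipschitz extension of $\varphi$ to the square. Hence both $(1,0)$ and $(0,1)$ satisfy \eqref{eqDescent} at every point $(a,0)$ with $0\le a<1$. This is true whether one uses such an extension or restricts the limit to points of $X$.

For $K\equiv1$ and $m_0=\delta_{(0,0)}$, the unique equilibrium has $m_t=\delta_{(t,0)}$ for $t\le1$. The normalized gradient of \cite{SM21} is therefore undefined at the position of the crowd for every $t<1$. The classical formula fails too: $\varphi$ is differentiable at these points relative to $X$, but $-\nabla\varphi/\abs{\nabla\varphi}=(1,1)/\sqrt2$ is not the velocity of the crowd.

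\section{The MFG system}
\label{SecSystem}

Assume \ref{HK}. By a \emph{flow} we mean a continuous curve $m:\R_+\to\mathcal P(X)$ starting from the prescribed $m_0$. Given a flow, we put $k(t,x)=K(m_t,x)$. This function satisfies \ref{Hk}, and it satisfies \ref{HkLip} under \ref{HKLip}. We also set
\[
\mathbf m(dt,dx)=m_t(dx)\,dt,\qquad S_R=\{(t,x)\in[0,R]\times X\mid0<\rho(x)\le R\}.
\]
If $\rho$ is bounded, then $S_R=[0,R]\times(X\setminus\Gamma)$ for large $R$.

As in the second-order model of \cite{DMS}, we first write the system with an auxiliary velocity field, which avoids dividing by $\abs{\nabla\varphi}$:
\begin{equation}\label{eqSystem}
\left\{
\begin{aligned}
&\partial_tm_t+\diverg(m_tv)=0&&\text{in }(0,+\infty)\times\R^d,\\
&-\partial_t\varphi+K(m_t,x)\abs{\nabla\varphi}=1&&\text{in }\R_+\times(X\setminus\Gamma),\\
&\abs v\le K(m_t,x),\quad v\cdot\nabla\varphi=-K(m_t,x)\abs{\nabla\varphi}&&\text{in }\R_+\times(X\setminus\Gamma),\\
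&\varphi=0,\quad v=0&&\text{on }\R_+\times\Gamma.
\end{aligned}
\right.
\end{equation}
The first equation is posed in all of $\R^d$. It thus includes the condition that no mass leaves $X$, and it keeps track of the agents who have arrived.

\begin{definition}\label{DefSolution}
A triple $(m,\varphi,v)$, where $m$ is a flow, is a \emph{solution} of \eqref{eqSystem} if the following hold.
\begin{enumerate}[label=(\roman*)]
\item\label{SolCE} The field $v:\R_+\times X\to\R^d$ is Borel, satisfies $\abs v\le k$, and vanishes on $\R_+\times\Gamma$. The continuity equation holds in the sense of distributions.
\item The function $\varphi$ is a constrained solution of \eqref{eqHJ}.
\item\label{SolResidual} For some approximating sequence $(\psi_n)$ for $\varphi$ and every $R$, the residuals of the second and third lines of \eqref{eqSystem},
\[
1+\partial_t\psi_n-k\abs{\nabla\psi_n}\qquad\text{and}\qquad k\abs{\nabla\psi_n}+v\cdot\nabla\psi_n,
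\]
tend to $0$ in $L^1(S_R,\mathbf m)$.
\end{enumerate}
\end{definition}

\begin{definition}\label{DefNormalized}
Assume \ref{HK} and \ref{HKLip}. Let $m$ be a flow and let $\varphi$ be the constrained solution of \eqref{eqHJ}. A Borel map $\ngrad:\R_+\times(X_0\setminus\Gamma)\to\mathbb S^{d-1}$ is the \emph{normalized gradient of $\varphi$ relative to $m$} if, for every nondegenerate approximating sequence and every $R$, the fields $w_n$ of \eqref{eqwn} converge to $\ngrad$ in $L^2(S_R,\mathbf m)$. We extend $\ngrad$ by $0$ to the rest of $\R_+\times X$.
\end{definition}

By \eqref{eqNondeg}, this convergence means that
\[
-\partial_t\psi_n+k\abs{\nabla\psi_n}\to1\qquad\text{and}\qquad\frac{\nabla\psi_n}{\abs{\nabla\psi_n}}\to\ngrad
\]
in $\mathbf m$-measure on each $S_R$, where the quotient is set to $0$ if $\nabla\psi_n=0$. Nondegenerate sequences exist by Proposition~\ref{PropApprox}. So the normalized gradient, when it exists, is unique up to $\mathbf m$-null sets.

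We shall use the superposition principle \cite[Theorem~8.2.1]{AGS} in the following form. If a continuous curve $m:\R_+\to\mathcal P(\R^d)$ solves $\partial_tm_t+\diverg(m_tv)=0$ with $v$ bounded and Borel, then $m_t={e_t}_\#Q$ for all $t$, for some probability measure $Q$ concentrated on Lipschitz curves with $\dot\gamma(t)=v(t,\gamma(t))$ a.e. The cited theorem concerns bounded time intervals, and this form follows by gluing the measures obtained on the intervals $[j,j+1]$.

\begin{theorem}\label{ThmMain}
Let $X\subset\R^d$ be any compact set, let $\Gamma\subset X$ be nonempty and closed, and assume \ref{HK}. Let $m$ be a flow and let $\varphi$ be the constrained solution of \eqref{eqHJ} for $k(t,x)=K(m_t,x)$. The following are equivalent.
\begin{enumerate}
\item\label{MainEq} There is an equilibrium $Q$ of $\MFG(K,m_0)$ with $m_t={e_t}_\#Q$ for all $t\ge0$.
\item\label{MainWeak} There is $v$ such that $(m,\varphi,v)$ is a solution of \eqref{eqSystem}.
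\end{enumerate}
If \ref{HKLip} also holds, they are equivalent to the following.
\begin{enumerate}[start=3]
\item\label{MainNorm} The function $\varphi$ has a normalized gradient relative to $m$, and
\begin{equation}\label{eqNormalized}
\partial_tm_t-\diverg\bigl(m_tK(m_t,x)\ngrad\bigr)=0
\end{equation}
in the sense of distributions on $(0,+\infty)\times\R^d$.
\end{enumerate}
In that case, for every $Q$ as in \ref{MainEq}, $Q$-a.e.\ curve satisfies $\dot\gamma(t)=-k(t,\gamma(t))\ngrad(t,\gamma(t))$ for a.e.\ $t\ge0$.

If \ref{HKLip} holds and $\varphi$ is finite and continuous, in particular if \ref{HKLip} holds and $X$ is quasiconvex, these conditions are also equivalent to the following.
\begin{enumerate}[start=4]
\item\label{MainBorel} For $D$ and $W$ constructed in Theorem~\ref{ThmControls}\ref{CtlBorel}, $\mathbf m$-a.e.\ point of $\R_+\times(X\setminus\Gamma)$ lies in $D$, and \eqref{eqNormalized} holds with $W\mathbf 1_D$ in place of $\ngrad$.
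\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{PropUnique}, $\varphi$ is the value function of $\OCP(k)$. By \eqref{eqE}, the convergence in Definition~\ref{DefSolution}\ref{SolResidual} is equivalent to
\begin{equation}\label{eqResidual}
\int_{S_R}E_n(t,x,v(t,x))\,d\mathbf m\to0\qquad\text{for every }R.
\end{equation}
For a measure $Q$ with time marginals $m_t$, we write $\mathbf Q=dt\otimes Q$ and $\mathbf e(t,\gamma)=(t,\gamma(t))$, so that $\mathbf e_\#\mathbf Q=\mathbf m$.

\smallskip
\emph{\ref{MainEq} implies \ref{MainWeak}.} Let $v$ be the density of the vector measure $\mathbf e_\#(\dot\gamma(t)\,\mathbf Q)$ with respect to $\mathbf m$. In other words, $v(t,x)$ is the mean velocity of the agents located at $x$ at time $t$. We have $\abs v\le k$ a.e. Since optimal curves stop upon reaching $\Gamma$, we also have $v=0$ a.e.\ on $\R_+\times\Gamma$. We modify $v$ on a null set so that both properties hold everywhere. For $\xi\in C_c^\infty((0,+\infty)\times\R^d)$,
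\[
\int(\partial_t\xi+v\cdot\nabla\xi)\,d\mathbf m=\int\!\!\int_0^\infty\frac d{dt}\xi(t,\gamma(t))\,dt\,dQ=0.
\]
This proves Definition~\ref{DefSolution}\ref{SolCE}.

Let $(\psi_n)$ be any approximating sequence. If $\gamma$ is optimal and $(t,\gamma(t))\in S_R$, then $t<\tau(0,\gamma)$ and
\[
\varphi(0,\gamma(0))=T(t,\gamma(t))\le R':=R+R/\Kmin.
\]
Since $E_n\ge0$, \eqref{eqTotal} yields
\begin{equation}\label{eqKey}
\int_{\mathbf e^{-1}(S_R)}E_n(t,\gamma,\dot\gamma)\,d\mathbf Q\le\int_{\{\varphi(0,\cdot)\le R'\}}\bigl(\varphi(0,x)-\psi_n(0,x)\bigr)\,dm_0(x)\xrightarrow[n\to\infty]{}0.
\end{equation}
The limit holds by dominated convergence, because $\psi_n\le\varphi$ and the $\psi_n$ are uniformly bounded from below. As $E_n$ is affine in the velocity, the left-hand side of \eqref{eqKey} equals the integral in \eqref{eqResidual}.

\smallskip
\emph{\ref{MainWeak} implies \ref{MainEq}.} Extend $v$ by $0$ outside $X$ and let $Q$ be given by the superposition principle. Almost every curve lies in $X$ at all rational times, hence at all times. So $Q\in\mathcal P(C(X))$ and $k_Q=k$. Almost every curve is admissible and, by \ref{HK}, starts in $X_0$.

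By \eqref{eqResidual}, we can choose $n_j\to\infty$ with $\int_{S_j}E_{n_j}(t,x,v)\,d\mathbf m\le2^{-j}$. Summing over $j$ shows that, for $Q$-a.e.\ $\gamma$,
\[
\int_0^\infty\mathbf 1_{S_j}(t,\gamma(t))\,E_{n_j}(t,\gamma,\dot\gamma)\,dt\to0.
\]
Fix an integral curve $\gamma$ of $v$ with all these properties. If $\gamma$ avoids $\Gamma$ on a bounded interval $(a,b)$, then its graph over $(a,b)$ lies in $S_j$ for large $j$. By \eqref{eqChain},
\begin{equation}\label{eqExcursion}
b\le T(b,\gamma(b))=T(a,\gamma(a)).
\end{equation}
Taking $a=0$ gives $\tau(0,\gamma)\le\varphi(0,\gamma(0))$, so $\gamma$ arrives in minimal time. If $\gamma$ later left $\Gamma$, we could apply \eqref{eqExcursion} with $a<b$ and $\gamma(a)\in\Gamma$, and obtain $b\le a$. Thus $\gamma$ stays in $\Gamma$, where $v=0$, and is constant after arrival. Hence $\gamma\in\Opt(k,0,\gamma(0))$, and $Q$ is an equilibrium.

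\smallskip
From now on we assume \ref{HKLip}.

\smallskip
\emph{\ref{MainEq} implies \ref{MainNorm}.} Let $(\psi_n)$ be any nondegenerate approximating sequence, and put $u(t,\gamma)=\dot\gamma(t)/k(t,\gamma(t))$. By \eqref{eqCoercive} and \eqref{eqKey}, for every $R$,
\[
\int_{\mathbf e^{-1}(S_R)}\bigl(\abs{u+w_n\circ\mathbf e}^2+1-\abs u^2\bigr)\,d\mathbf Q\to0.
\]
So $\abs u=1$ a.e.\ on $\mathbf e^{-1}(S_R)$, and $w_n\circ\mathbf e\to-u$ in $L^2(\mathbf e^{-1}(S_R),\mathbf Q)$. Composition with $\mathbf e$ is an isometry from $L^2(S_R,\mathbf m)$ into this space. Hence $(w_n)$ is a Cauchy sequence in each $L^2(S_R,\mathbf m)$, and its limit $w$ satisfies $w\circ\mathbf e=-u$ a.e.\ before arrival.

This identity shows that $\abs w=1$ a.e.\ and that $w$ does not depend on the sequence $(\psi_n)$. So $w$ is the normalized gradient. The same identity gives the differential equation for $Q$-a.e.\ curve, both sides being zero after arrival. In particular, the mean velocity $v$ equals $-k\ngrad$ a.e., which proves \eqref{eqNormalized}.

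\smallskip
\emph{\ref{MainNorm} implies \ref{MainWeak}.} Take $v=-k\ngrad$ and a nondegenerate approximating sequence. On $S_R$, \eqref{eqCoercive} gives
\[
0\le E_n(t,x,v)\le C_R(1-\ngrad\cdot w_n)\le C_R\abs{\ngrad-w_n},
\]
and \eqref{eqResidual} follows.

\smallskip
\emph{Equivalence with \ref{MainBorel}.} If \ref{MainEq} holds, Theorem~\ref{ThmControls}\ref{CtlBorel} applies to $Q$-a.e.\ curve. Thus $\mathbf m$-a.e.\ point of $\R_+\times(X\setminus\Gamma)$ lies in $D$, and the mean velocity is $-kW\mathbf 1_D$. This is \ref{MainBorel}. Conversely, if \ref{MainBorel} holds, the sequence used to construct $W$ satisfies $w_n\to W$ $\mathbf m$-a.e.\ on each $S_R$. The preceding estimate with $W$ in place of $\ngrad$, together with dominated convergence, gives \ref{MainWeak}.
\end{proof}

\begin{remark}
Assume \ref{HK} and \ref{HKLip}, and let $m$ be the flow of an equilibrium. In the settings of \cite{SM21,SM22}, optimal controls equal minus the pointwise normalized gradient between departure and arrival. That field therefore agrees $\mathbf m$-a.e.\ outside $\Gamma$ with the one in Definition~\ref{DefNormalized}, and Theorem~\ref{ThmMain} and Proposition~\ref{PropBoundary} give the system of those papers.

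For general $X$, a curve in $X$ that is differentiable at a positive time at which it lies on a $C^1$ part of the boundary is tangent to the boundary. So $\ngrad\cdot\mathbf n=0$ holds $m_t$-a.e.\ on such a part, for a.e.\ $t$. We do not claim that $\ngrad$ is continuous, since optimal trajectories can turn at corners. In the example of Section~\ref{SecExample}, $\ngrad=(-1,0)$ along the path of the crowd.
\end{remark}

We finally show that, under \ref{HKLip}, the equivalent conditions of Theorem~\ref{ThmMain} can always be met. The proof follows the fixed point scheme of \cite{MS}. Since $\varphi$ may be discontinuous in $x$, we pass to the limit in the optimality condition only after integrating it against $m_0$.

\begin{proposition}\label{PropExistence}
Under \ref{HK} and \ref{HKLip}, the game $\MFG(K,m_0)$ has an equilibrium. Consequently, \eqref{eqSystem} has a solution with $v=-K(m_t,x)\ngrad$.
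\end{proposition}

\begin{proof}
Let $\mathcal Q$ be the set of $Q\in\mathcal P(C(X))$ that are concentrated on $\Kmax$-Lipschitz curves and satisfy ${e_0}_\#Q=m_0$. It is nonempty, convex, and compact. For $Q\in\mathcal Q$, let $\varphi_Q$ be the value function of $\OCP(k_Q)$.

Let $\bar\tau(\gamma)\in[0,+\infty]$ be the first time from which $\gamma$ is constant with value in $\Gamma$. This function is lower semicontinuous. A $k_Q$-admissible curve starting in $X_0$ satisfies $\bar\tau(\gamma)\ge\varphi_Q(0,\gamma(0))$, with equality if and only if it is optimal. So the optimal curves form a Borel set, whose image under $e_0$ is $X_0$.

Let $F(Q)$ be the convex set of elements of $\mathcal Q$ concentrated on these curves. The Jankov--von Neumann theorem provides a universally measurable choice of an optimal curve from each point of $X_0$. The image of $m_0$ under this choice belongs to $F(Q)$, so $F(Q)\ne\varnothing$.

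To see that $F$ has a closed graph, let $Q_j\to Q$ and $P_j\to P$ with $P_j\in F(Q_j)$. By continuity of $K$, we have $k_{Q_j}\to k_Q$ locally uniformly. Each curve in the support of $P$ is a limit of curves in the supports of the $P_j$, and is thus $k_Q$-admissible by \eqref{eqAdm}. For a fixed path $\sigma$, the time $A_\sigma(0)$ computed with $k_{Q_j}$ converges to the one computed with $k_Q$, by continuous dependence in \eqref{eqScalar} and the bound $\dot s\ge\Kmin$. By \eqref{eqPaths}, it follows that $\limsup_j\varphi_{Q_j}(0,x)\le\varphi_Q(0,x)$ for every $x\in X_0$. Lower semicontinuity of $\bar\tau$ and Fatou's lemma now give
\begin{align*}
\int\arctan\bar\tau\,dP&\le\liminf_j\int\arctan\bar\tau\,dP_j=\liminf_j\int\arctan\varphi_{Q_j}(0,x)\,dm_0(x)\\
&\le\int\arctan\varphi_Q(0,x)\,dm_0(x)=\int\arctan\varphi_Q(0,\gamma(0))\,dP(\gamma).
\end{align*}
Since $\bar\tau(\gamma)\ge\varphi_Q(0,\gamma(0))$ for $P$-a.e.\ $\gamma$, equality holds $P$-a.e., and $P\in F(Q)$.

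By the Kakutani--Fan--Glicksberg theorem, $F$ has a fixed point, which is an equilibrium. The last assertion follows from Theorem~\ref{ThmMain}.
\end{proof}

\end{document}
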